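\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bmu}{\bar{\mu}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\osc}{osc}

\title{Sharp algebraic turnpike property for particle systems with a distributed target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimally controlled systems of $N$ interacting particles in $\R^d$, with unconstrained controls, whose optimal static state is not a single point. Let the target have a density bounded above and below on a convex body, and let the interaction be sufficiently regular. Let the running cost be comparable to the squared $H^{-s}$ distance from the target, $s>1+d/2$, plus quadratic confinement and control terms. Without terminal cost, we prove that the Wasserstein distance between the optimal state at time $t$ and the target, in the worst case over initial data in the body, has the exact order
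$$(1+t)^{-1/(s-1)}+N^{-1/d},$$
uniformly in $N$ and in the horizon. We also treat the mean-field problem, and give upper bounds for the control and for problems with terminal cost. A second theorem concerns smooth bounded gradient interactions, smooth confining pairwise costs and a quadratic control cost. In this class, an exponential turnpike estimate around a compactly supported static optimum can be uniform in $N$ only if that optimum is a Dirac mass.
\end{abstract}

\noindent\textbf{Keywords:} Turnpike property, particle systems, mean-field optimal control, maximum mean discrepancy

\medskip
\noindent\textbf{AMS subject classification:} 49N80, 49Q22, 93C20, 65D32

\section{Introduction}

An optimal control problem has the turnpike property if, over a long horizon, its solutions spend most of the time near a solution of the associated static problem. For nondegenerate problems in finite dimensions the approach is exponentially fast \cite{TZ}. For a system of $N$ interacting particles, one wants such an estimate with constants that do not deteriorate as $N$ grows.

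Estimates of this kind were obtained by Gugat, Herty and Segala \cite{GHS} in integral form, and by Herty and Zhou \cite{HZ} in pointwise exponential form; see also \cite{HZ2}. The cost in \cite{HZ} is assumed to dominate $\int|x-\bar x|^2d\mu$, so the static optimum is the consensus state $\delta_{\bar x}$. In tasks such as area coverage or shape formation, the particles should instead spread out according to a given distribution $\bmu$. This paper asks which turnpike law holds in that case.

We measure the deviation from $\bmu$ by the Sobolev norm $\|\mu-\bmu\|_{-s}$ with $s>1+d/2$. This is a maximum mean discrepancy, and its square is a pairwise cost with a $C^2$ kernel. Suppose that $\bmu$ has a density bounded above and below on a convex body, that the interaction is Lipschitz and locally in $H^s$, and that the cost is comparable to $\|\mu-\bmu\|_{-s}^2$ plus quadratic confinement and control terms. For bounded initial data and no terminal cost, we prove that the empirical measure of every optimal solution satisfies
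\begin{equation}\label{intro}
\W_2(\mu_N(t),\bmu)\le C\Big((1+t)^{-1/(s-1)}+N^{-1/d}\Big),\qquad 0\le t\le T,
\end{equation}
with $C$ independent of $N$ and $T$. For every $N$, $T$ and $t$, the reverse inequality holds, with a smaller constant, for suitable initial data. We then show that the loss of the exponential rate is not caused by this particular cost. For smooth bounded gradient interactions, smooth confining pairwise costs and a quadratic control cost, a compactly supported static optimum with an $N$-uniform exponential turnpike must be a Dirac mass. In this class, the consensus state of \cite{HZ} is therefore the only possibility.

These results relate to earlier work as follows. (1) Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} prove exponential turnpike theorems for nonlinear deterministic mean-field problems by linearization, under stabilizability and detectability hypotheses. In our setting the second variation of the state cost is compact, so there is no spectral gap. Moreover, \eqref{intro} needs no smallness condition and holds for finite $N$. (2) Exponential convergence to a distributed state is known in the presence of diffusion \cite{CCDE}, and for the nonsmooth cost $\W_2(\mu,\bmu)^2$ \cite{EB}. For first-order mean field games with smoothing couplings, \cite{Ca} gives time-averaged estimates. Slow turnpike rates for linear hyperbolic problems appear in \cite{HanZ}. (3) For the gradient flow of the $H^{-s}$ discrepancy on the torus with $s>1$, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove polynomial rates for regular densities close to the target. We consider optimal trajectories instead, and allow atomic data far from the target.

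As in \cite{EGPZ,GHS,HZ}, we combine strict dissipativity with a cheap control inequality. The difficulty is the construction of the cheap control. The linear feedback of \cite{HZ} moves the particles on straight lines, which can destroy the cancellations that make $\|\mu_N-\bmu\|_{-s}$ small. The discrepancy is also not convex in the positions. We add to it a transport penalty of degree $2s$, and prove a global \L{}ojasiewicz inequality for the sum with a constant independent of $N$. The resulting feedback takes any configuration with discrepancy $\ell^s\le1$ to a fixed near-optimal one, along a path of length $O(\ell)$ on which the discrepancy remains $O(\ell^s)$.

Section \ref{sec2} contains the setting and the assumptions. The cheap control is built in Section \ref{sec3}. Section \ref{sec4} proves the algebraic estimates and their sharpness, and Section \ref{sec5} treats the obstruction to exponential rates. Two auxiliary lemmas are proved in the appendices. The main results are Theorems \ref{thm-state}--\ref{thm-sharp} and Theorem \ref{thm-rigid}.

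\section{Preliminaries}\label{sec2}

For $T\ge1$ and $\mu_0\in P_2(\R^d)$, the problem $\mathcal Q(0,T,\mu_0)$ is to minimize
$$
\int_0^Tf(\mu(t),u(t))\,dt+G(\mu(T)),\qquad f(\mu,u)=F(\mu)+\int\Psi(x,u(x))\,d\mu(x).
$$
The minimum is taken over $\mu\in C([0,T];P_2(\R^d))$ and Borel fields $u$ with $\int_0^T\!\int|u|^2d\mu\,dt<\infty$ such that, in the sense of distributions,
$$
\partial_t\mu+\nabla_x\cdot\big((P*\mu+u)\mu\big)=0,\qquad\mu(0)=\mu_0 .
$$
For $x\in(\R^d)^N$ we write $\mu_x=\frac1N\sum_i\delta_{x_i}$. The particle problem $\mathcal Q_N(0,T,x_0)$ is
\begin{gather*}
\min_{u_i\in L^2(0,T)}\ \int_0^T\Big(F(\mu_{x(t)})+\frac1N\sum_{i=1}^N\Psi(x_i(t),u_i(t))\Big)dt+G(\mu_{x(T)}),\\
\dot x_i=\frac1N\sum_{j=1}^NP(x_i-x_j)+u_i,\qquad x(0)=x_0 .
\end{gather*}
Its running cost is also called $f$, and its state $\mu_{x(t)}$ is denoted by $\mu_N(t)$, or simply by $\mu(t)$.

\begin{remark}
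We use integrable controls, in the spirit of \cite{FLOS}, and not the uniformly Lipschitz feedbacks of \cite{HZ}. A Lipschitz feedback never separates coincident particles, so \eqref{intro} cannot hold in that class. Our results concern every optimal solution, and uniqueness is not needed.
\end{remark}

Fix $s>1+d/2$. Let $K_s$ be the kernel of $(1-\Delta)^{-s}$ on $\R^d$, which is of class $C^2$. For a finite signed measure $\sigma$, the norm dual to $H^s(\R^d)$ is given by
$$
\|\sigma\|_{-s}^2=\iint K_s(x-y)\,d\sigma(x)\,d\sigma(y)=\|K_s*\sigma\|_{H^s}^2 .
$$
Given a probability measure $\bmu$ with support $\Omega$, we set
$$
\D(\mu)=\|\mu-\bmu\|_{-s}^2+\int\dist(x,\Omega)^2d\mu(x).
$$
For $\bmu=\delta_{\bar x}$, this is comparable to the quantity $\int|x-\bar x|^2d\mu$ used in \cite{HZ}. The following assumption is in force everywhere except in Section \ref{sec5}.

\begin{assumption}\label{ass}
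\begin{itemize}
\item[(i)] Static state: $\Omega$ is compact and convex with nonempty interior $\Omega^\circ$, and $\bmu$ has a density which lies between two positive constants on $\Omega$. The field $\bar u:\R^d\to\R^d$ is Lipschitz, and $P*\bmu+\bar u=0$ on $\Omega$.
\item[(ii)] Strict dissipativity and growth: $F$, $\Psi$ and $G$ are continuous, and there are $C_D,C_L>0$ such that
\begin{gather*}
C_D\D(\mu)\le F(\mu)\le C_L\D(\mu),\qquad 0\le G(\mu)\le C_L(1+\D(\mu)),\\
C_D|w-\bar u(x)|^2\le\Psi(x,w)\le C_L|w-\bar u(x)|^2 .
\end{gather*}
\item[(iii)] Interaction: $P$ is Lipschitz and belongs to $H^s_{loc}(\R^d)$.
\end{itemize}
\end{assumption}

Thus $(\bmu,\bar u)$ is the optimal static pair, and its cost is zero. The model case is $F=\D$, $\Psi=|w-\bar u(x)|^2$, $\bar u=-P*\bmu$ and $G=0$, where optimal solutions exist by the direct method. No symmetry or smallness of $P$ is required.

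The letters $c,C$ denote positive constants that depend only on $d$, $s$ and the data in Assumption \ref{ass}, unless stated otherwise. They never depend on $N$ or $T$. To treat both problems together, we put
$$
h=N^{-1/d}\ \text{ for }\mathcal Q_N,\qquad h=0\ \text{ for }\mathcal Q .
$$
On $(\R^d)^N$ we use the inner product $\langle z,z'\rangle=\frac1N\sum_iz_i\cdot z_i'$ and its norm $\|z\|$. In the mean-field problem, $\|\cdot\|$ is the norm of $L^2(\mu(t))$. Along a trajectory we define
$$
v=P*\mu+u,\qquad\D(t)=\D(\mu(t)),\qquad e(t)=\D(t)+\|v(t)\|^2 .
$$
We write $\W_p$ for the $p$-Wasserstein distance. By \cite[Theorem 8.3.1]{AGS},
\begin{equation}\label{speed}
\W_2(\mu(a),\mu(b))\le\int_a^b\|v\|\,dt .
\end{equation}
By the same theorem, every $\W_2$-Lipschitz curve solves the continuity equation with a velocity whose norm is at most the Lipschitz constant. Such a curve is admissible, with control $u=v-P*\mu$.

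Since $H^s\subset C^1_b$, we have $\|\mu-\nu\|_{-s}\le C\W_2(\mu,\nu)$, and hence
\begin{equation}\label{Dlip}
\big|\D(\mu)^{1/2}-\D(\nu)^{1/2}\big|\le C\W_2(\mu,\nu).
\end{equation}
Let $\Pi$ be the projection onto $\Omega$. The push-forward $\hat\mu=\Pi\sharp\mu$ then satisfies
\begin{equation}\label{proj}
\W_2(\mu,\hat\mu)^2\le\D(\mu),\qquad\D(\hat\mu)\le C\D(\mu).
\end{equation}

\begin{lemma}\label{lem-equiv}
Along every admissible trajectory, $c\,e\le f\le C\,e$.
\end{lemma}
\begin{proof}
The field $P*\mu+\bar u$ is Lipschitz, uniformly in $\mu$. For $x\in\Omega$ it equals $P*(\mu-\hat\mu)(x)+P*(\hat\mu-\bmu)(x)$. The first term is bounded by $C\W_2(\mu,\hat\mu)$. The second is bounded by $C\|\hat\mu-\bmu\|_{-s}$, since $P(x-\cdot)$ may be cut off outside $\Omega$. Therefore
$$|P*\mu+\bar u|\le C\dist(\cdot,\Omega)+C\D(\mu)^{1/2}\quad\text{on }\R^d.$$
This gives $\|v-(u-\bar u)\|^2\le C\D(\mu)$, and Assumption \ref{ass}(ii) yields the claim.
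\end{proof}

The cost controls the Wasserstein distance through the following inequality, which is proved in Appendix \ref{appA}. For other comparisons between Wasserstein distances and kernel norms, see \cite{Pe,VG}.

\begin{lemma}\label{lem-transport}
Every probability measure $\mu$ on $\Omega$ satisfies $\W_{2s}(\mu,\bmu)^s\le C\|\mu-\bmu\|_{-s}$.
\end{lemma}

Together with \eqref{proj}, it implies
\begin{equation}\label{WD}
\W_2(\mu,\bmu)\le C\big(\D(\mu)^{1/(2s)}+\D(\mu)^{1/2}\big)\qquad\text{for all }\mu\in P_2(\R^d).
\end{equation}
Finally, $\M$ denotes the centered Hardy--Littlewood maximal operator, applied to functions on $\Omega$ extended by zero. It is bounded on $L^q$ for $q>1$.

\section{Cheap control property}\label{sec3}

The gradient of a kernel cost sees the potential only at the positions of the particles. The next lemma says that these values control the local oscillation of the force, provided that the particles are well spread. It is related to the sampling inequalities of scattered data approximation \cite{NWW}, but the particles need to be well spread only on average. The proof is in Appendix \ref{appB}.

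\begin{lemma}\label{lem-osc}
There is $\Lambda_0\ge2$ with the following property. For every $\phi\in H^s(\R^d)$ there is a function $H\ge0$ with $\|H\|_{L^2(\Omega)}\le C\|\phi\|_{H^s}$ such that
$$
\osc_{\bar B(\xi,r)}\nabla\phi\le\frac{C}{\Lambda|B|}\int_{B\cap\Omega}|\nabla\phi(X(\zeta))|\,\mathbf 1_{\{X(\zeta)\in\Omega^\circ\}}\,d\zeta+C(\Lambda r)^{s-1}H(\xi)
$$
whenever $\xi\in\Omega$, $r>0$, $\Lambda\ge\Lambda_0$, $B=B(\xi,\Lambda r)$, and $X:\Omega\to\R^d$ is a measurable map with
$$\frac1{|B|}\int_{B\cap\Omega}|X(\zeta)-\zeta|\,d\zeta\le r.$$
\end{lemma}

We first use it to construct the configuration that replaces the point $\bar x$ of \cite{HZ}. The order $n^{-s/d}$ below is familiar from the theory of designs and quadrature \cite{BRV,BCC,Ka}. We include a proof because we also need the partition.

\begin{lemma}\label{lem-design}
Let $m_1,\dots,m_n\in[\frac1{2n},\frac2n]$ have sum one. There are points $y_i\in\Omega$ and a partition $\Omega=\bigcup_i\Omega_i$ such that
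$$
\bmu(\Omega_i)=m_i,\qquad\Omega_i\subset\bar B(y_i,C_1n^{-1/d}),\qquad\Big\|\sum_im_i\delta_{y_i}-\bmu\Big\|_{-s}\le Cn^{-s/d},
$$
where $C_1$ and $C$ do not depend on $n$ or on the weights.
\end{lemma}
\begin{proof}
Put $\rho=n^{-1/d}$. The convex body $\Omega$ is a bi-Lipschitz image of a cube. Divide the cube into $\lceil1/\rho\rceil^d$ equal subcubes, ordered so that consecutive ones touch. Their images have mass at least $c/n$ and diameter at most $C\rho$. Going through the images in order, cut off successive sets $\Omega_i$ of mass $m_i$. Each uses a bounded number of consecutive images, so its diameter is at most $C\rho$. Let $b_i\in\Omega$ be its barycenter with respect to $\bmu$.

Choose $y_i\in\Omega\cap\bar B(b_i,\rho)$ to minimize $\|\sigma\|_{-s}$, where $\sigma=\sum_im_i\delta_{y_i}-\bmu$. Let $\phi=K_s*\sigma$. The derivative of $\frac12\|\sigma\|_{-s}^2$ in $y_i$ is $m_i\nabla\phi(y_i)$. The direction from $y_i$ to $b_i$ is always feasible. If $y_i\in\Omega^\circ$, so is the direction to any point of $\bar B(b_i,\rho)$. Hence
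$$
\nabla\phi(y_i)\cdot(y_i-b_i)\le-\rho\,g_i,\qquad g_i=|\nabla\phi(y_i)|\,\mathbf 1_{\{y_i\in\Omega^\circ\}} .
$$
Set $X=y_i$ on $\Omega_i$, so that $|X(\xi)-\xi|\le r:=C_1\rho$. Taylor's formula, Lemma \ref{lem-osc} and Fubini's theorem give
\begin{align*}
\|\sigma\|_{-s}^2&=\int\big(\phi(X(\xi))-\phi(\xi)\big)d\bmu(\xi)\\
&\le\sum_im_i\nabla\phi(y_i)\cdot(y_i-b_i)+r\int\osc_{\bar B(\xi,r)}\nabla\phi\;d\bmu(\xi)\\
&\le\Big(\frac C\Lambda-1\Big)\rho\sum_im_ig_i+C\Lambda^{s-1}\rho^s\|\sigma\|_{-s}.
\end{align*}
It remains to fix $\Lambda$ large.
\end{proof}

In the rest of this section, $y=(y_1,\dots,y_N)$ and $\Omega_1,\dots,\Omega_N$ are given by Lemma \ref{lem-design} with $n=N$ and equal weights. In particular, $\D(\mu_y)\le Ch^{2s}$. To a length $\ell>0$ we associate the time
$$
\tau(\ell)=1+\ell^{1-s}.
$$
The following lemma is the main step of the paper.

\begin{lemma}\label{lem-path}
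Let $\ell\ge h$, and let $x^0\in(\R^d)^N$ satisfy $\D(\mu_{x^0})\le\ell^{2s}$. There is a trajectory of the particle system which leads from $x^0$ to a permutation of $y$ in time $\tau(\ell)$, and along which $e\le C\ell^{2s}$.
\end{lemma}
\begin{proof}
It suffices to find a path of length at most $C(\ell^s+\ell)=C\ell^s\tau(\ell)$ on which $\D\le C\ell^{2s}$, and to run through it at constant speed. We first move each particle straight to its projection on $\Omega$. This path has length at most $\ell^s$, and $\D\le C\ell^{2s}$ on it by \eqref{Dlip}. We may thus assume that $x^0\in\Omega^N$ and $\D(\mu_{x^0})\le C\ell^{2s}$.

Put $p=2s$. By Lemma \ref{lem-transport}, $\W_p(\mu_{x^0},\mu_y)\le C\ell$. After relabeling, we therefore have $x^0=y+z^0$ with $\frac1N\sum_i|z^0_i|^p\le C\ell^p$. For $z\in(\R^d)^N$ write $x=y+z$, and define
\begin{align*}
\Phi(z)&=\frac12\|\mu_x-\mu_y\|_{-s}^2+\frac1{2N}\sum_i\dist(x_i,\Omega)^2,\\
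\Gamma(z)&=\frac1N\sum_i\big(|z_i|^p+h^{p-2}|z_i|^2\big),\\
E(z)&=\Phi(z)+\frac AN\sum_i\Big(\frac1p|z_i|^p+\frac12h^{p-2}|z_i|^2\Big).
\end{align*}
We claim that, for a suitable constant $A$,
\begin{equation}\label{Loj}
E(z)\le C\|\nabla E(z)\|\,\|z\|\qquad\text{for all }z .
\end{equation}

Let $\phi=K_s*(\mu_x-\mu_y)$, so that $\|\phi\|_{H^s}^2\le2\Phi$. The gradient of $E$ with respect to $\langle\cdot,\cdot\rangle$ is locally Lipschitz and has the components
\begin{equation}\label{grad}
(\nabla E)_i=\nabla\phi(x_i)+(x_i-\Pi x_i)+A\big(|z_i|^{p-2}+h^{p-2}\big)z_i .
\end{equation}
Since $\Omega$ is convex and contains $y_i$, we have $(x_i-\Pi x_i)\cdot z_i\ge\dist(x_i,\Omega)^2$. Also, $\|\mu_x-\mu_y\|_{-s}^2=\frac1N\sum_i(\phi(x_i)-\phi(y_i))$. It follows that
\begin{equation}\label{pair}
2\Phi+A\Gamma\le\langle\nabla E,z\rangle+\mathcal R,\qquad
\mathcal R=\frac1N\sum_i\big(\phi(x_i)-\phi(y_i)-\nabla\phi(x_i)\cdot z_i\big).
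\end{equation}

To estimate $\mathcal R$, define functions on $\Omega$ by $X=x_i$, $Z=|z_i|$ and $Y=|(\nabla E)_i|$ on $\Omega_i$. Put
$$r(\xi)=\M Z(\xi)+C_1h.$$
We have $|X(\zeta)-\zeta|\le Z(\zeta)+C_1h$. So the hypothesis of Lemma \ref{lem-osc} holds at $\xi$ with $r=r(\xi)$, for every $\Lambda$. Since $Z\le\M Z$ almost everywhere, the segment $[y_i,x_i]$ lies in $\bar B(\xi,r(\xi))$ for almost every $\xi\in\Omega_i$. Moreover, \eqref{grad} shows that
$$|\nabla\phi(X)|\le Y+A(Z^{p-1}+h^{p-2}Z)\quad\text{wherever }X\in\Omega .$$
Lemma \ref{lem-osc} now yields
\begin{align*}
\mathcal R&\le C\int_\Omega Z(\xi)\osc_{\bar B(\xi,r(\xi))}\nabla\phi\;d\xi\\
&\le\frac C\Lambda\int_\Omega Z\Big(\M Y+A\M(Z^{p-1})+Ah^{p-2}\M Z\Big)d\xi+C\Lambda^{s-1}\int_\Omega Zr^{s-1}H\,d\xi .
\end{align*}
By H\"older's inequality and the maximal theorem in $L^2$ and $L^{p/(p-1)}$, the first integral in the last line is at most $C\|z\|\|\nabla E\|+CA\Gamma$. Since $2s-2=p-2$, the maximal theorem in $L^p$ gives
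$$
\int_\Omega Z^2r^{2s-2}d\xi\le C\int_\Omega\big((\M Z)^p+h^{p-2}Z^2\big)d\xi\le C\Gamma .
$$
Hence the second integral is at most $C(\Gamma\Phi)^{1/2}$. Inserting these bounds into \eqref{pair} and using Young's inequality, we find
$$
2\Phi+A\Gamma\le C\|\nabla E\|\|z\|+\frac C\Lambda A\Gamma+\Phi+C\Lambda^{2s-2}\Gamma,
$$
where $C$ depends neither on $A$ nor on $\Lambda$. First fix $\Lambda$ with $C/\Lambda\le1/4$, and then fix $A=4C\Lambda^{2s-2}$. Since $E\le\Phi+A\Gamma/2$, this proves \eqref{Loj}.

We have $\|z\|^p\le\Gamma\le CE$. Thus \eqref{Loj} gives the \L{}ojasiewicz inequality $\|\nabla E\|\ge cE^{1-1/p}$. Starting from $z^0$, follow the feedback law $z'=-\nabla E/\|\nabla E\|$ as long as $z\ne0$. The speed is one and $(E^{1/p})'\le-c$. So the path reaches $z=0$, and its length is at most $CE(z^0)^{1/p}\le C\ell$. Along the path,
$$\D(\mu_x)\le4\Phi+2\D(\mu_y)\le4E(z^0)+Ch^{2s}\le C\ell^{2s}.\qedhere$$
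\end{proof}

Because the constants do not depend on $N$, the construction passes to the limit.

\begin{lemma}\label{lem-path-mf}
Let $\ell>0$, and let $\nu\in P_2(\R^d)$ satisfy $\D(\nu)\le\ell^{2s}$. There is a mean-field trajectory which leads from $\nu$ to $\bmu$ in time $\tau(\ell)$, and along which $e\le C\ell^{2s}$.
\end{lemma}
\begin{proof}
Approximate $\nu$ in $\W_2$ by empirical measures. For large $N$, apply Lemma \ref{lem-path} with $2\ell$, and then stay at rest until time $\tau(\ell)$. The resulting curves are $C\ell^s$-Lipschitz in $\W_2$ and have bounded second moments. By the Arzel\`a--Ascoli theorem in $\W_1$, a subsequence converges to a curve from $\nu$ to $\bmu$. Both $\W_2$ and $\D$ are lower semicontinuous under this convergence. Hence the limit is $C\ell^s$-Lipschitz and satisfies $\D\le C\ell^{2s}$.
\end{proof}

\begin{lemma}\label{lem-cheap}
Consider an optimal solution of $\mathcal Q_N$ or $\mathcal Q$. Let $\ell>0$, $\ell\ge h$ and $\D(a)\le\ell^{2s}$. The cheap control inequality
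\begin{equation}\label{cheap}
\int_a^be\,dt\le C_0\big(\ell^{2s}\tau(\ell)+h^{2s}(b-a)\big)
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[(a)] $a+2\tau(\ell)\le b\le T$ and $\D(b)\le\ell^{2s}$;
\item[(b)] $b=T$, and either $G=0$ or $\ell\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the particle problem in case (a). We go from $x(a)$ to a permutation of $y$ by Lemma \ref{lem-path}, and stay there until time $b-\tau(\ell)$. During the stay, $e\le Ch^{2s}$. We then run backwards along the trajectory that Lemma \ref{lem-path} provides for $x(b)$, suitably relabeled. This ends at a permutation of $x(b)$. From there we follow the relabeled optimal solution, whose cost is unchanged. Optimality and Lemma \ref{lem-equiv} give \eqref{cheap}.

In case (b) we go to a permutation of $y$ and stay there, stopping at time $T$. The terminal cost of this competitor is zero if $G=0$, and at most $C(1+\ell^{2s})\le C\ell^{2s}$ if $\ell\ge1$. Since $G\ge0$, \eqref{cheap} follows again. For $\mathcal Q$ we use Lemma \ref{lem-path-mf} and stay at $\bmu$.
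\end{proof}

\section{Algebraic turnpike property}\label{sec4}

In this section we consider an optimal solution of $\mathcal Q_N$ or $\mathcal Q$ with $\D(0)\le M$. Constants may now depend on $M$.

\subsection{Estimate for the solution}

The term $h^{2s}(b-a)$ in \eqref{cheap} grows with the length of the interval, so we cannot iterate on the whole remaining cost as in \cite{HZ}. We bound instead the duration of the excursions of $\D$ above a given level.

\begin{lemma}\label{lem-gap}
There are $C_2,C_3\ge1$ such that, for all $\ell>0$ with $\ell\ge C_2h$, every closed subinterval of $[0,T]$ of length $C_3\tau(\ell)$ contains a time at which $\D\le\ell^{2s}$.
\end{lemma}
\begin{proof}
Choose $K\ge1$ with $K^{2s}\ge2C_0$, and put
$$\kappa=4^{-1/(s-1)},\qquad\ell_0=\max\{K,M^{1/(2s)}\},\qquad\ell_j=\kappa^j\ell_0 .$$
Then $c\,4^j\le\tau(\ell_j)\le2\cdot4^j$. Let $\Theta_j$ be the supremum of the lengths of the closed intervals on which $\D>\ell_j^{2s}$, with $\Theta_j=0$ if there are none.

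Let $I$ be such an interval for $j=0$. Let $a$ be the last time before $I$ with $\D\le\ell_0^{2s}$. Let $b$ be the first such time after $I$, or $b=T$ if there is none. Either $b-a<2\tau(\ell_0)$, or \eqref{cheap} applies and gives
$$\ell_0^{2s}(b-a)\le2C_0\ell_0^{2s}+\tfrac12\ell_0^{2s}(b-a).$$
Thus $\Theta_0\le C$.

Now suppose that $\ell_{j+1}\ge Kh$ and that $\D>\ell_{j+1}^{2s}$ on a closed interval $I$. If $\D>\ell_j^{2s}$ on $I$, then $|I|\le\Theta_j$. Otherwise, let $a$ and $b$ be the first and last times in $I$ with $\D\le\ell_j^{2s}$. Then $|I|\le2\Theta_j+b-a$. Either $b-a<2\tau(\ell_j)$, or \eqref{cheap} gives
$$
\ell_{j+1}^{2s}(b-a)\le C_0\ell_j^{2s}\tau(\ell_j)+\tfrac12\ell_{j+1}^{2s}(b-a).
$$
In all cases $\Theta_{j+1}\le2\Theta_j+C4^j$. By induction, $\Theta_j\le C4^j\le C\tau(\ell_j)$ as long as $\ell_j\ge Kh$.

Take $C_2=K/\kappa$. For $\ell\ge\ell_0$, the claim follows from $\Theta_0\le C$. For $C_2h\le\ell<\ell_0$, choose $j$ with $\kappa\ell<\ell_j\le\ell$ and use $\tau(\ell_j)\le4\tau(\ell)$.
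\end{proof}

\begin{lemma}\label{lem-window}
Let $\ell>0$, $\ell\ge C_2h$, $\tau=\tau(\ell)$ and $\D(a)\le\ell^{2s}$. Suppose that $G=0$, or $\ell\ge1$, or $a+4C_3\tau\le T$. Then
$$
\int_{[a,a+3C_3\tau]\cap[0,T]}e\,dt\le C\ell^{2s}\tau .
$$
\end{lemma}
\begin{proof}
If $a+4C_3\tau\le T$, Lemma \ref{lem-gap} provides $b\in[a+3C_3\tau,a+4C_3\tau]$ for which case (a) of Lemma \ref{lem-cheap} applies. Otherwise case (b) applies. In both cases $b-a\le4C_3\tau$ and $h\le\ell$.
\end{proof}

We can now state the turnpike estimate. Define
$$
\omega(t)=(1+\theta(t))^{-1/(s-1)}+h,\qquad
\theta(t)=\begin{cases}t&\text{if }G=0,\\ \min\{t,T-t\}&\text{otherwise.}\end{cases}
$$

\begin{theorem}\label{thm-state}
Let $s>1+d/2$ and let Assumption \ref{ass} hold. For every $M>0$ there is $C>0$, independent of $N$ and $T\ge1$, such that every optimal solution of $\mathcal Q_N(0,T,x_0)$ or $\mathcal Q(0,T,\mu_0)$ with $\D(0)\le M$ satisfies
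$$
\W_2(\mu(t),\bmu)\le C\,\omega(t)\qquad\text{for all }t\in[0,T].
$$
Here $h=N^{-1/d}$ for the particle problem and $h=0$ for the mean-field problem.
\end{theorem}
\begin{proof}
Fix $t$. Put $\ell=C_4\omega(t)$ and $\tau=\tau(\ell)$, where $C_4\ge C_2$. Let $\ell_0$ be as in the proof of Lemma \ref{lem-gap}. If $\ell<\ell_0$, then
$$\tau\le(1+\ell_0^{s-1})\ell^{1-s}\le(1+\ell_0^{s-1})\,C_4^{1-s}\,(1+\theta(t)).$$
Since $\tau\ge1$, we can fix $C_4$ so large that
\begin{equation}\label{alt}
\ell\ge\ell_0\qquad\text{or}\qquad\theta(t)\ge4C_3\tau .
\end{equation}
If $t\ge2C_3\tau$, Lemma \ref{lem-gap} gives $a\in[t-2C_3\tau,t-C_3\tau]$ with $\D(a)\le\ell^{2s}$. Otherwise $\ell\ge\ell_0$ by \eqref{alt}, and $a=0$ satisfies $\D(a)\le\ell^{2s}$. By \eqref{alt} again, Lemma \ref{lem-window} applies. Since $\ell\le2C_4$, we have $\tau\le C\ell^{1-s}$. The interval $I=[a,a+3C_3\tau]\cap[0,T]$ therefore satisfies
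\begin{equation}\label{window}
I\supset[t-\tau,t+\tau]\cap[0,T],\qquad\int_Ie\le C\ell^{2s}\tau\le C\ell^{s+1}.
\end{equation}
By \eqref{WD}, \eqref{speed} and the Cauchy--Schwarz inequality,
$$
\W_2(\mu(t),\bmu)\le\W_2(\mu(a),\bmu)+\Big(|I|\int_Ie\Big)^{1/2}\le C\ell+C\ell^s\tau\le C\ell .\qedhere
$$
\end{proof}

\subsection{Estimate on the control}

For the pointwise bound below we slow the trajectory down on a short interval, as in \cite{HZ}. We recover the lost time on another interval, so that the terminal state is preserved.

\begin{theorem}\label{thm-control}
Under the hypotheses of Theorem \ref{thm-state},
\begin{equation}\label{avg}
\frac1t\int_t^{2t}\big(\D(t')+\|u(t')-\bar u\|^2\big)dt'\le C\,\omega(t)^{2s}\qquad\text{for }1\le t\le T/3,
\end{equation}
and
\begin{equation}\label{ptw}
\D(t)+\|u(t)-\bar u\|^2\le C\,\omega(t)^{s+1}\qquad\text{for a.e. }t\in(0,T).
\end{equation}
\end{theorem}
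\begin{proof}
By Lemma \ref{lem-equiv} it suffices to estimate $e$. Let $1\le t\le T/3$. On $[t,2t]$, the function $\omega$ is comparable to $\omega(t)$, and the radius in \eqref{window} is comparable to $\tau=\tau(C_4\omega(t))\le3t$. So $[t,2t]$ is covered by at most $Ct/\tau$ intervals, on each of which the integral of $e$ is at most $C\omega(t)^{2s}\tau$. This proves \eqref{avg}.

Now let $t$ be arbitrary, and take $\ell$, $a$ and $I$ from the previous proof. By \eqref{speed} and \eqref{Dlip}, $|\D'|\le C\D^{1/2}\|v\|\le Ce$. Since $|I|\ge1$, \eqref{window} gives
\begin{equation}\label{Dpt}
\D(t)\le\D(a)+C\int_Ie\le C\ell^{s+1},\qquad\operatorname*{ess\,inf}_{(0,T)}e\le C\ell^{s+1}.
\end{equation}
Let $t\ne t'$ be Lebesgue points of $e$ in $(0,T)$, let $m>1$, and let $\varepsilon>0$ be small. Run through the piece $[t,t+\varepsilon]$ of the trajectory $m$ times more slowly, and through the piece $[t',t'+2(m-1)\varepsilon]$ twice as fast. The other pieces are only shifted in time. Their cost, the total duration and the terminal state do not change. Using optimality and Lemma \ref{lem-equiv}, dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain
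$$
e(t)\le C\Big(m\D(t)+\frac1me(t)+m\,e(t')\Big),
$$
with $C$ independent of $m$. Fix $m\ge2C$ and take the essential infimum over $t'$. Then \eqref{ptw} follows from \eqref{Dpt}.
\end{proof}

\subsection{Sharpness of the turnpike estimate}

\begin{theorem}\label{thm-sharp}
Let $s>1+d/2$ and let Assumption \ref{ass} hold with $G=0$. There is $c>0$ with the following property. For all $N\ge1$, $T\ge1$ and $t\in[0,T]$, there is $x_0\in\Omega^N$ such that every optimal solution of $\mathcal Q_N(0,T,x_0)$ satisfies
$$
\min_{0\le t'\le t}\W_2(\mu(t'),\bmu)\ge c\Big((1+t)^{-1/(s-1)}+N^{-1/d}\Big).
$$
The same holds for $\mathcal Q(0,T,\mu_0)$, without the term $N^{-1/d}$, for a suitable $\mu_0$ supported in $\Omega$.
\end{theorem}
\begin{proof}
Any $n$ balls of radius $cn^{-1/d}$ carry at most half of the mass of $\bmu$. Hence
\begin{equation}\label{quant}
\W_2(\nu,\bmu)\ge cn^{-1/d}\quad\text{if $\nu$ is supported on at most $n$ points.}
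\end{equation}
Let $n=\lceil(A(1+t))^{d/(s-1)}\rceil$, where $A\ge1$ will be fixed below. If $n>N$, the claim follows from \eqref{quant} with $N$ points.

Otherwise, divide the particles into $n$ groups whose sizes differ by at most one. Place the groups at the points given by Lemma \ref{lem-design} for the corresponding weights. In the mean-field problem, use the weights $1/n$. Then $\D(0)\le\ell^{2s}$ with $\ell=C_5n^{-1/d}$, for a constant $C_5\ge C_2$. We take for $M$ the maximum of $\D$ over probability measures on $\Omega$.

We have $\ell\le C_5$ and $t\ell^{s-1}\le C/A$. For large $A$ this gives $t\le\tau(\ell)$. Lemma \ref{lem-window} with $a=0$ then shows that, for $t'\le t$,
$$
\W_2(\mu(t'),\mu(0))^2\le t\int_0^te\le Ct\,\ell^{s+1}\le\frac CA\,n^{-2/d},
$$
with $C$ independent of $A$. We fix $A$ large and apply \eqref{quant} to $\mu(0)$. This yields $\W_2(\mu(t'),\bmu)\ge cn^{-1/d}\ge c\,\omega(t)$.
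\end{proof}

\begin{remark}
By \eqref{WD}, these solutions satisfy $\D\ge c\,\omega(t)^{2s}$ on $[0,t]$. Applying this with $2t$ in place of $t$, we see that \eqref{avg} is also sharp when $G=0$. We do not claim that the exponent in \eqref{ptw} is optimal.
\end{remark}

\section{Exponential turnpike property and consensus}\label{sec5}

We now drop Assumption \ref{ass}. No dissipativity inequality is assumed, and the static optimum may be absolutely continuous, singular or atomic.

\begin{assumption}\label{ass2}
We have $\Psi(x,w)=\frac12|w|^2$, $G=0$, $P=-\nabla W$ with $W$ even, and
$$F(\mu)=\int L\,d\mu+\iint V(x,y)\,d\mu(x)\,d\mu(y).$$
The functions $P$, $V$ and $L$ are of class $C^\infty$. Both $P$ and $V$ are bounded together with all their derivatives, and $x\cdot\nabla L(x)/|x|\to\infty$ as $|x|\to\infty$.
\end{assumption}

The static problem is to minimize $f(\mu,u)$ subject to $P*\mu+u=0$ $\mu$-almost everywhere. Equivalently, one minimizes
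$$
\mathcal F(\mu)=F(\mu)+\frac12\int|P*\mu|^2d\mu=\iiint k\,d\mu\,d\mu\,d\mu,
$$
where $k$ is a smooth symmetric function of three points.

\begin{theorem}\label{thm-rigid}
Let Assumption \ref{ass2} hold, and let $\bmu$ be a compactly supported minimizer of $\mathcal F$ which is not a Dirac mass. There are $c,T_0>0$ with the following property. For every $T\ge T_0$ and all $N\ge N_0(T)$, there is $x_0\in(\supp\bmu)^N$ such that every optimal solution of $\mathcal Q_N(0,T,x_0)$ satisfies
$$
\W_2(\mu_N(T/2),\bmu)\ge c\,T^{-7}.
$$
In particular, there are no $C,\alpha>0$ and $\varepsilon_N\to0$ such that
$$\W_2(\mu_N(t),\bmu)\le C\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big)+\varepsilon_N$$
holds for all $N$, $T$, $t$ and all initial positions in $\supp\bmu$.
\end{theorem}

The idea is to reweight the optimal paths that start from $\bmu$. Suitable weights move the initial state in $\W_2$, but are almost invisible to the smooth nonlinear terms of the cost.

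\begin{proof}
Constants in this proof depend on $\bmu$ and on the data in Assumption \ref{ass2}. Adding a constant to $L$, we may assume $\mathcal F\ge0=\mathcal F(\bmu)$. Fix a large $T$, and set
$$
\delta=\liminf_{N\to\infty}\ \sup_{x_0\in(\supp\bmu)^N}\ \inf\ \W_2(\mu_N(T/2),\bmu).
$$
The infimum is over the optimal solutions starting from $x_0$, which exist by the direct method. It suffices to prove $\delta^2\ge cT^{-14}$. We let $N\to\infty$ along a subsequence that realizes the lower limit.

\smallskip
\emph{Step 1: Regularity of optimal paths.} For a probability measure $\eta$ on paths, with time marginals $\eta_t$, put
$$
J(\eta)=\int\!\!\int_0^T\frac12|\dot\gamma|^2dt\,d\eta(\gamma)+\int_0^T\mathcal F(\eta_t)\,dt+S(\eta_T),
$$
where $S(\mu)=\frac12\iint W(x-y)\,d\mu\,d\mu$. Expand $\frac12|u_i|^2=\frac12|\dot x_i+\nabla W*\mu_N(x_i)|^2$. The mixed terms add up to $\frac d{dt}S(\mu_N)$. So the cost in $\mathcal Q_N$ equals $J(\eta)-S(\mu_{x_0})$, where $\eta$ is the empirical measure of the paths. The Euler--Lagrange equations have the form
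$$
\ddot x_i=\nabla L(x_i)+\frac1{N^2}\sum_{j,l}b(x_i,x_j,x_l),\qquad\dot x_i(T)=P*\mu_N(x_i(T)),
$$
with $b$ smooth and bounded. For a large constant $R$, we have $|x_i(0)|<R$, and $\frac{d^2}{dt^2}|x_i|\ge1$ wherever $|x_i|>R$. A particle which leaves $\bar B(0,R)$ therefore never returns. The terminal condition then gives $|x_i|\le R_1:=R+\|P\|_\infty^2$. Hence $\ddot x_i$ is bounded, and so is $\dot x_i$ by interpolation. Differentiating the equation, we see that all optimal paths lie in
$$
\mathcal K=\{\gamma:\ |\gamma|\le R_1,\ \ |\gamma^{(j)}|\le A_j\ \text{ on }[0,T]\text{ for all }j\ge1\},
$$
where the $A_j$ do not depend on $N$ or $T$. The set $\mathcal K$ is compact in $C^1$, and $J$ is weakly continuous on the probability measures on $\mathcal K$.

Choose $\bar x^N\in(\supp\bmu)^N$ with $\mu_{\bar x^N}\to\bmu$. Along a further subsequence, optimal path measures starting from $\bar x^N$ converge to some $\eta$ on $\mathcal K$ with $\eta_0=\bmu$. The corresponding minimal values of $J$ converge to $J(\eta)$.

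\smallskip
\emph{Step 2: A growth inequality.} We claim that every probability measure $\zeta\le2\eta$ satisfies
\begin{equation}\label{growth}
J(\zeta)\ge J(\eta)+\frac1{2T}\W_2(\zeta_0,\bmu)^2-C\delta^2 .
\end{equation}
First, $\mathcal F(\mu)\le C\W_2(\mu,\bmu)^2$ if $\mu$ is supported in $\bar B(0,R_1)$. Indeed, let $(X,Y)$ be an optimal coupling of $\mu$ and $\bmu$. The function $\lambda\mapsto\mathcal F(\mathrm{law}(Y+\lambda(X-Y)))$ on $[-1,1]$ attains its minimum $0$ at $\lambda=0$, and its second derivative is at most $C\,\mathbb E|X-Y|^2$.

Approximate $\zeta$ by empirical measures of $N$ paths from $\supp\eta$. Their initial points form some $x_0\in(\supp\bmu)^N$. By the definition of $\delta$, there is an optimal solution $x$ starting from $x_0$ with $\W_2(\mu_N(T/2),\bmu)\le\delta+o(1)$. Its value of $J$ is at most $J(\zeta)+o(1)$. Since $\mathcal F\ge0$, the interval $[0,T/2]$ contributes at least
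$$
\frac1T\W_2(\mu_N(0),\mu_N(T/2))^2\ge\frac1{2T}\W_2(\zeta_0,\bmu)^2-\frac{\delta^2}T-o(1).
$$
Replace this part of $x$ as follows: stay at $\bar x^N$ until time $T/2-1$, and then move on straight lines to $x(T/2)$, using an optimal relabeling. The new part contributes at most $C\delta^2+o(1)$. The result is a competitor starting from $\bar x^N$, so its value of $J$ is at least $J(\eta)-o(1)$. This proves \eqref{growth}.

\smallskip
\emph{Step 3: Reweighting.} We may assume that the first coordinate is not constant on $\supp\bmu$. Let $q$ be its quantile function under $\bmu$. Realize $\eta$ as the law of a random path $\gamma$, together with a uniform variable $U$ on $(0,1)$ such that the first coordinate of $\gamma(0)$ equals $q(U)$.

For $\varphi:(0,1)\to[-1,1]$ with mean zero, let $\zeta^\pm$ be the law of $\gamma$ under the density $1\pm\varphi(U)$, and let $\sigma_t=\zeta_t^+-\eta_t$. Add \eqref{growth} for $\zeta^+$ and $\zeta^-$. The terms of odd order in $\varphi$ cancel, and we obtain
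\begin{equation}\label{second}
\frac1{2T}\W_2(\zeta_0^+,\bmu)^2\le\Delta(\varphi)+C\delta^2,
\end{equation}
where
$$
\Delta(\varphi)=6\int_0^T\!\!\iiint k\,d\sigma_t\,d\sigma_t\,d\eta_t\,dt+\iint W(x-y)\,d\sigma_T\,d\sigma_T .
$$

Put $m=1/\lceil T^{13/3}\rceil$ and $n=\lceil T^{11/10}\rceil$. Divide $(0,1)$ into consecutive intervals $I_i$ of length $m$. Let $r_i\ge0$ be the mean of $q$ on $I_{i+1}$ minus its mean on $I_i$. Since $q$ is monotone and not constant, $\sum_ir_i\ge2c_0$ for a constant $c_0>0$. From now on we keep only the even or only the odd indices, so that $\sum_ir_i\ge c_0$. We take
$$\varphi=\sum_i\alpha_i(\mathbf 1_{I_{i+1}}-\mathbf 1_{I_i}),\qquad|\alpha_i|\le1 .$$
The reweighting preserves the mass of each block $I_i\cup I_{i+1}$. It therefore changes the integral of the quantile function over this block by $\alpha_imr_i$. On the line, $\W_2$ is the $L^2$ distance between quantile functions. Hence, by the Cauchy--Schwarz inequality,
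\begin{equation}\label{Wlow}
\W_2(\zeta_0^+,\bmu)^2\ge\tfrac12\,m\,\alpha_i^2r_i^2\qquad\text{for every }i .
\end{equation}

\smallskip
\emph{Step 4: Choice of the weights.} Suppose first that $r_i\ge c_0/(2n)$ for some $i$. Take $\alpha_i=1$, and let all other coefficients vanish. The total variation of $\sigma_t$ is at most $2m$, so $\Delta(\varphi)\le CTm^2$. The left side of \eqref{second} is at least $cm/(Tn^2)$. Since $T^2n^2m\to0$ as $T\to\infty$, we get $\delta^2\ge cm/(Tn^2)\ge cT^{-14}$.

Suppose now that $r_i<c_0/(2n)$ for all $i$. The indices with $r_i<c_0m/2$ contribute at most $c_0/2$ to the sum. So more than $n$ indices satisfy $r_i\ge c_0m/2$. We let $\alpha$ be supported on these indices. Put $\beta=1/(20(d+2))$ and
$$
g_\xi(t)=\int\exp(\mathrm i\,\xi\cdot x)\,d\sigma_t(x)=\mathbb E\big[\exp(\mathrm i\,\xi\cdot\gamma(t))\,\varphi(U)\big],\qquad\xi\in\frac{\pi}{2R_1}\mathbb Z^d .
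$$
We require $g_\xi(t)=0$ for all $|\xi|\le T^\beta$ and all $t\in T^{-2\beta}\mathbb Z\cap[0,T]$. These are at most $CT^{21/20}<n$ real homogeneous linear equations for $\alpha$. They have a solution with $\max_i|\alpha_i|=1$. By \eqref{Wlow}, the left side of \eqref{second} is then at least $cm^3/T\ge cT^{-14}$.

Fix an integer $j\ge16/\beta$. For $|\xi|\le T^\beta$, Step 1 gives $|g_\xi^{(j)}|\le CT^{j\beta}$. Interpolation at the $j$ grid points nearest to $t$ yields
$$|g_\xi(t)|\le CT^{j\beta}T^{-2j\beta}\le CT^{-16}\qquad\text{on }[0,T].$$
For $y,z\in\bar B(0,R_1)$, cut off the functions $k(\cdot,y,z)$ and $W(\cdot-y)$ outside $\bar B(0,R_1)$, and expand them in Fourier series on $[-2R_1,2R_1]^d$. Their coefficients decay faster than any power, uniformly in $y$ and $z$. So the modes with $|\xi|>T^\beta$ also contribute at most $CT^{-16}$ to their integrals against $\sigma_t$. It follows that $\Delta(\varphi)\le CT^{-15}$, and \eqref{second} gives $\delta^2\ge cT^{-14}$.
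\end{proof}

\begin{remark}
We have not tried to optimize the exponent $7$. The proof uses the gradient structure of $P$, and we make no claim for other interactions. In contrast, Theorems \ref{thm-state}--\ref{thm-sharp} do not need this structure.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem-transport}}\label{appA}

We smooth a Kantorovich potential at the local transport scale. Put $p=2s$ and $w=\W_p(\mu,\bmu)$, and assume $w>0$. Let $\Sigma\subset\Omega\times\Omega$ be the support of an optimal plan with marginals $\mu$ and $\bmu$. By Kantorovich duality \cite[Chapter 1]{Sa}, there are Lipschitz functions $\chi,\psi$ on $\Omega$ with
$$\chi(x)-\psi(y)\le|x-y|^p,\quad\text{with equality on }\Sigma .$$
In particular $\chi\le\psi$, so
\begin{equation}\label{dual}
w^p\le\int\psi\,d(\mu-\bmu).
\end{equation}
For $y\in\Omega$ let $Z(y)=\min\{|x-y|:(x,y)\in\Sigma\}$. Then $\|Z\|_{L^p(\Omega)}\le Cw$.

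As in \cite{BJR}, one long displacement forces many others. Let $(x,y)\in\Sigma$ with $\rho=|x-y|>0$, and let $y'\in\Omega\cap B(\frac{x+y}2,\frac\rho8)$. If there were $(x',y')\in\Sigma$ with $|x'-y'|\le\rho/8$, the duality relations would give
$$\rho^p\le|x-y'|^p+|x'-y|^p\le\big((5/8)^p+(3/4)^p\big)\rho^p<\rho^p .$$
Hence $Z(y')>\rho/8$. By convexity, these points $y'$ fill a volume at least $c\rho^d$. Thus $\M Z\ge c\rho$ on $\bar B(y,2\rho)$.

Define the $1$-Lipschitz function
$$
r(\xi)=w+\sup_{(x,y)\in\Sigma}\big(2|x-y|-|\xi-y|\big)_+ .
$$
We have shown that $r\le w+C\M Z$, and clearly $r\le C$. For $(x,y)\in\Sigma$ we have $r(y)\ge2|x-y|$, and hence $r(x)\le\frac32r(y)$. The maximal theorem gives
\begin{equation}\label{rp}
\int_\Omega r^pd\xi+\int r^pd\bmu+\int r^pd\mu\le Cw^p .
\end{equation}
For $(x,y)\in\Sigma$, the function $\psi+|x-\cdot|^p$ is minimal at $y$. Therefore $|\nabla\psi|\le p\,r^{p-1}$ almost everywhere in $\Omega$.

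Let $0<\varepsilon\le1/10$. Choose a maximal disjoint family of balls $B(\xi_j,\varepsilon r(\xi_j)/8)$ with centers in $\Omega$. The balls $B(\xi_j,\varepsilon r(\xi_j)/2)$ cover $\Omega$, and the balls $B_j=B(\xi_j,\varepsilon r(\xi_j))$ have bounded overlap. Take a smooth partition of unity $(\vartheta_j)$ on $\Omega$ subordinate to $(B_j)$, with $|\nabla^l\vartheta_j|\le C_l(\varepsilon r(\xi_j))^{-l}$, and set $\phi=\sum_j\psi(\xi_j)\vartheta_j$. On the convex set $\Omega\cap B_j$ we have $|\psi-\psi(\xi_j)|\le C\varepsilon r^p$. With $k=\lfloor s\rfloor$, it follows that on $\Omega$
\begin{equation}\label{whit}
|\phi-\psi|\le C\varepsilon r^p,\qquad|\nabla^l\phi|\le C_\varepsilon r^{p-l}\quad(1\le l\le k+1).
\end{equation}
For $1\le l\le k$, this and \eqref{rp} give $\int_\Omega|\nabla^l\phi|^2\le C_\varepsilon w^p$. If $s>k$, we note that for $r(\zeta)\le r(\xi)$,
$$|\nabla^k\phi(\xi)-\nabla^k\phi(\zeta)|\le C_\varepsilon\,r(\xi)^{p-k}\min\{1,|\xi-\zeta|/r(\xi)\}.$$
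By symmetry in $\xi$ and $\zeta$, we obtain
$$
\int_\Omega\!\int_\Omega\frac{|\nabla^k\phi(\xi)-\nabla^k\phi(\zeta)|^2}{|\xi-\zeta|^{d+2(s-k)}}\,d\zeta\,d\xi\le C_\varepsilon\int_\Omega r^{2p-2s}d\xi\le C_\varepsilon w^p .
$$
By Poincar\'e's inequality, $\phi$ minus its mean has norm at most $C_\varepsilon w^s$ in $H^s(\Omega^\circ)$. A bounded Lipschitz domain admits a bounded extension operator into $H^s(\R^d)$ \cite[Theorem 1.4.3.1]{Gr}. Combining \eqref{dual}, \eqref{rp} and \eqref{whit}, we arrive at
$$
w^p\le C\varepsilon w^p+C_\varepsilon w^s\|\mu-\bmu\|_{-s}.
$$
The lemma follows by fixing $\varepsilon$ small.\qed

\section{Proof of Lemma \ref{lem-osc}}\label{appB}

We first approximate $g=\nabla\phi$ locally by polynomials, using a variant of Peetre's maximal function \cite{Tr}. Fix $a\in(d/2,s-1)$ and an integer $k>s-1$. Let $g=\sum_{j\ge0}g_j$ be a Littlewood--Paley decomposition, with $\hat g_j$ supported in $\bar B(0,2^{j+1})$. Define
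\begin{gather*}
H_j(\xi)^2=\int\frac{2^{jd}|g_j(\zeta)|^2}{(1+2^j|\zeta-\xi|)^{2a}}\,d\zeta,\\
H=\|\phi\|_{H^s}+\Big(\sum_j4^{j(s-1)}H_j^2\Big)^{1/2}.
\end{gather*}
Since $2a>d$, we have $\|H\|_{L^2(\Omega)}\le C\|\phi\|_{H^s}$. We can write $g_j=g_j*2^{jd}\vartheta(2^j\cdot)$ with a fixed Schwartz function $\vartheta$. The Cauchy--Schwarz inequality then gives
$$
|\nabla^lg_j(\zeta)|\le C\,2^{jl}(1+2^j|\zeta-\xi|)^a\,2^{-j(s-1)}H(\xi),\qquad0\le l\le k .
$$

Put $R=\Lambda r$. If $R\ge1$, the lemma follows from $\|g\|_\infty\le CH(\xi)$. Let $R<1$. Let $q$ be the sum of the Taylor polynomials of degree $k-1$ at $\xi$ of those $g_j$ with $2^jR\le1$. On $B=B(\xi,R)$,
\begin{equation}\label{poly}
|g-q|\le CH(\xi)\sum_{j\ge0}2^{-j(s-1)}\min\{(2^jR)^k,(2^jR)^a\}\le CR^{s-1}H(\xi).
\end{equation}

By convexity, there is a ball $B'$ of radius $c_1R$ whose concentric double lies in $B\cap\Omega^\circ$, where $c_1$ depends only on $\Omega$. Put $m=\sup_B|q|$. By scaling and the equivalence of norms on polynomials of degree less than $k$,
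$$\sup_B|\nabla q|\le\frac{Cm}R,\qquad m\le\frac C{|B'|}\int_{B'}|q| .$$
For $\zeta\in B'$ we have
$$
|q(\zeta)|\le|g(X(\zeta))|\,\mathbf 1_{\{X(\zeta)\in\Omega^\circ\}}+CR^{s-1}H(\xi)+\frac{Cm}R|X(\zeta)-\zeta| .
$$
Indeed, if $|X(\zeta)-\zeta|<c_1R$, then $X(\zeta)\in B\cap\Omega^\circ$ and \eqref{poly} applies at $X(\zeta)$. Otherwise the last term is at least $m$. Averaging over $B'$ and using the hypothesis on $X$, we get
$$
m\le\frac C{|B|}\int_{B\cap\Omega}|g(X)|\,\mathbf 1_{\{X\in\Omega^\circ\}}\,d\zeta+CR^{s-1}H(\xi)+\frac C\Lambda\,m .
$$
For $\Lambda\ge\Lambda_0$ with $\Lambda_0$ large, the last term is absorbed on the left. Finally, by \eqref{poly} and the bound on $\nabla q$, the oscillation of $g$ on $\bar B(\xi,r)$ is at most $Cm/\Lambda+CR^{s-1}H(\xi)$. This proves the lemma.\qed

\begin{thebibliography}{99}
\small

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

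\bibitem{BRV} A.~Bondarenko, D.~Radchenko, and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.}, 178, 2013.

\bibitem{BCST} B.~Bonnet-Weill, G.~Colombo, D.~Shishmintsev, and E.~Tr\'elat. Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems. arXiv:2603.23303, 2026.

\bibitem{BJR} G.~Bouchitt\'e, C.~Jimenez, and M.~Rajesh. A new $L^\infty$ estimate in optimal mass transport. \emph{Proc. Amer. Math. Soc.}, 135, 2007.

\bibitem{BCC} L.~Brandolini, C.~Choirat, L.~Colzani, G.~Gigante, R.~Seri, and G.~Travaglini. Quadrature rules and distribution of points on manifolds. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 13, 2014.

\bibitem{Ca} P.~Cardaliaguet. Long time average of first order mean field games and weak KAM theory. \emph{Dyn. Games Appl.}, 3, 2013.

\bibitem{CCDE} A.~Cecchin, G.~Conforti, A.~Durmus, and K.~Eichinger. The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions. arXiv:2409.09193, 2024.

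\bibitem{CCCF} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

\bibitem{EB} M.~Emerick and B.~Bamieh. Continuum swarm tracking control: a geometric perspective in Wasserstein space. arXiv:2303.15638, 2023.

\bibitem{EGPZ} C.~Esteve-Yag\"ue, B.~Geshkovski, D.~Pighin, and E.~Zuazua. Turnpike in Lipschitz-nonlinear optimal control. \emph{Nonlinearity}, 35, 2022.

\bibitem{FLOS} M.~Fornasier, S.~Lisini, C.~Orrieri, and G.~Savar\'e. Mean-field optimal control as Gamma-limit of finite agent controls. \emph{European J. Appl. Math.}, 30, 2019.

\bibitem{Gr} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{GHS} M.~Gugat, M.~Herty, and C.~Segala. The turnpike property for mean-field optimal control problems. arXiv:2303.02005, 2023.

\bibitem{HanZ} Z.-J.~Han and E.~Zuazua. Slow decay and turnpike for infinite-horizon hyperbolic linear quadratic problems. \emph{SIAM J. Control Optim.}, 60, 2022.

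\bibitem{HZ} M.~Herty and Y.~Zhou. Exponential turnpike property for particle systems and mean-field limit. arXiv:2406.17127, 2024.

\bibitem{HZ2} M.~Herty and Y.~Zhou. Turnpike property for hierarchical optimal control problems: from particle systems to hydrodynamic equations. arXiv:2510.15401, 2025.

\bibitem{Ka} D.~M.~Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. \emph{Trans. Amer. Math. Soc.}, 367, 2015.

\bibitem{NWW} F.~J.~Narcowich, J.~D.~Ward, and H.~Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.}, 74, 2005.

\bibitem{Pe} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24, 2018.

\bibitem{Sa} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

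\bibitem{TZ} E.~Tr\'elat and E.~Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. \emph{J. Differential Equations}, 258, 2015.

\bibitem{Tr} H.~Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.

\bibitem{VG} T.~Vayer and R.~Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423, 2021.

\end{thebibliography}

\end{document}
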